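# UNIVERSALITY OF THE QUALITY CRITERION FOR THE TRACKING OF SLOWLY TIME VARYING SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The quality criterion Δ of Benveniste and Ruget ranks linear adaptive algorithms under particular models of the time variations of the true system. It is shown here to remain valid with no such model, and against all causal estimators. The parameter lies in a compact convex set; the algorithm has a smooth, globally stable mean field, and a rapidly mixing noise with moments of all orders. Take any causal estimator, in any smooth statistical model whose Fisher information is at most Δ⁻¹. Then some causal filter of the increments of a monostep algorithm matches its time averaged mean square error, simultaneously on all trajectories of root mean square speed at most γ. The loss is a factor 1+o(1) and an additive term γ^(2−ε), uniformly in the horizon, and the exponent 2 cannot be improved. It follows that, among smooth models possessing an efficient algorithm, one tracks as well as another if and only if its Fisher information is at least as large. The filter is given explicitly when the law of the motion is known, Δ is constant and defines the norm of the error, and the noise obeys a central limit theorem.

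## PART 1: INTRODUCTION, EXAMPLES, AND THEORETICAL BACKGROUND.

An adaptive algorithm is usually selected before anyone knows how the true system will move. Its designer meets three problems.

The first is to choose the gain, or the filter of a multistep algorithm, for a given model of the motion. The second is to choose the random vector field that drives the algorithm, when no such model is available. The third is to decide whether anything is lost by using an adaptive algorithm at all, rather than an arbitrary causal function of the raw data. We shall mainly be concerned with the last two.

A first family of papers analyses given classes of algorithms. Benveniste & Ruget (1982) introduced the criterion

$$\Delta=V_\theta^{-1}R\,V_\theta^{-T},\tag{1.1}$$

where $V_\theta$ is the derivative of the mean field and $R$ the long run covariance of the noise. Benveniste (1984), which is our starting point, extended it to linear multistep algorithms for a class of zero drift motions. That paper expects the criterion to hold for general motions, and leaves the range of its approximations open. Precise results for linear regressions are in Guo & Ljung (1995) and Delyon & Juditsky (1995). The same ratio governs the observation driven filters of Livieri & Palmari (2026). Cutler, Drusvyatskiy & Harchaoui (2023), Sahu, Hogan & Wells (2026) and Khodadadian (2026) allow general drifts, but their bounds hold up to constant factors, which is too coarse to identify Δ.

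A second family compares with all estimators. Goggin (1992) showed that a Kalman filter applied to the score of a non Gaussian white noise is asymptotically optimal. Liptser & Zeitouni (1998) treat nonlinear diffusion limits. Chigansky, Liptser & Bobrovsky (2001) and Banerjee & Gurvich (2025) obtain steady state results for linear signals. These works rely on a scaling limit of the motion, or on a Cramér-Rao bound, which is not tight for general motions.

A third family compares statistical experiments, following Le Cam (1964). For instance, Grama & Nussbaum (1998) reduce nonparametric generalized linear models to Gaussian ones. This requires a smoothness larger than 1/2, and does not concern causal estimators. In matrix estimation, the mutual information is known to depend asymptotically on the channel only through its Fisher information (Krzakala, Xu & Zdeborová (2016)).

We shall answer the following questions.

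(i) Does Δ measure the tracking capability for *every* slow motion, and in competition with *every* causal estimator?

(ii) Down to which level of error is this true?

(iii) How should a multistep algorithm be built for a motion that is neither linear nor Gaussian?

This part ends with two examples and some tools. Part 2 answers (i) and (ii), and Part 3 deals with (iii). The two long proofs are in the appendices.

### I TWO EXAMPLES.

**I.1 THE PHASE LOCKED LOOP.** The Costas loop for a 4-PSK signal $y_t$ is driven, up to sign, by

$$V_t(\theta)=\operatorname{Im}(y_t^4e^{-4i\theta}).\tag{1.2}$$

On a dispersive channel its noise is neither white nor Gaussian. The true phase may combine jitter, drift and small jumps.

**I.2 REGRESSION.** For $y_t=\varphi_t^Ts_t+\nu_t$, the least squares field is

$$V_t(\theta)=\varphi_t(y_t-\varphi_t^T\theta).\tag{1.3}$$

The residual may be replaced by its sign, or passed through the score of the noise. Here the third problem is whether anything in $(\varphi_t,y_t)$, beyond these increments, helps to track $s_t$.

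### II THEORETICAL PREREQUISITES.

**II.1 THE LESS NOISY ORDER.** Let $U$ take finitely many values. For two observation channels $O$ and $M$ with input $U$, write $O\succeq M$ if

$$\operatorname{Var}E[f(U)|O]\ \ge\ \operatorname{Var}E[f(U)|M]$$

for every real $f$ and every law of $U$. Thus $O$ always gives the smaller mean square error. This is the order of Körner & Marton (1977), in the χ² form of Makur & Polyanskiy (2018). Its tensorization is classical. We need the version in which one side has memory.

**Lemma 1:** *Given $U$, let $M_1,\dots,M_k$ be independent of each other and of $(O_1,\dots,O_k)$. Suppose that, for each $j$ and conditionally on almost every value of $O_{<j}$, we have $O_j\succeq M_j$ on the values of $U$ that remain possible. Then $\operatorname{Var}E[f|O_{\le k}]\ge\operatorname{Var}E[f|M_{\le k}]$ for every $f(U)$. The same holds with both inequalities reversed.*

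PROOF: the observations $(O_{\le j},M_{>j})$ and $(O_{<j},M_{\ge j})$ share the part $(O_{<j},M_{>j})$. Conditioning on this part changes the law of $U$. It changes neither the channel of $M_j$, nor that of $O_j$ given $O_{<j}$. The hypothesis therefore orders the two mean square errors. Chain these $k$ inequalities. ∎

**II.2 INFORMATION INEQUALITIES.** We write $I$ for mutual information, KL for relative entropy, and Id for the identity. If $g$ is a standard Gaussian sequence independent of $U$, $z(U)\in\ell^2$, and $\hat z\in\ell^2$ is constant, then

$$I(U;z(U)+g)\le\tfrac12E\|z(U)-\hat z\|_2^2.\tag{1.4}$$

The Cauchy-Schwarz inequality and the usual bounds on the Hellinger distance give, for every constant $c$,

$$|E_PY-E_QY|^2\le2\min\{2,\mathrm{KL}(P\|Q)\}\,\big(E_P|Y-c|^2+E_Q|Y-c|^2\big).\tag{1.5}$$

Finally, the Gibbs inequality reads

$$\int\phi\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log\int e^\phi d\pi.\tag{1.6}$$

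## PART 2: THE QUALITY CRITERION FOR ARBITRARY MOTIONS.

### I THE MODEL.

**I.1 THE TRUE SYSTEM.** Let $D\subset\mathbb R^d$ be compact and convex, with nonempty interior. A trajectory is any $s=(s_1,\dots,s_T)\in D^T$. Its speed, and the risk of an estimate θ, are defined by

$$\gamma(s)^2=\frac1T\Big(1+\sum_{t<T}|s_{t+1}-s_t|^2\Big),\qquad\rho(\theta,s)=\frac1T\sum_{t\le T}E|\theta_t-s_t|^2.\tag{2.1}$$

The term 1 accounts for the unknown initial position. Any positive definite weighting of the error reduces to (2.1) by a change of coordinates.

**I.2 THE ALGORITHM.** For each trajectory, a *field* returns an $\mathcal F_t$-measurable vector $V_t(\theta)$ when evaluated at an $\mathcal F_{t-1}$-measurable point $\theta\in D$. Its noise may depend on the trajectory and on the earlier evaluations. The filtration may include independent randomizations.

**Assumption 1:** The mean field $V(\theta,s)$ is $C^2$ near $D\times D$, $V(s,s)=0$, and for some positive definite Π,

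$$(\theta-s)^T\Pi\,V(\theta,s)\le-|\theta-s|^2\quad\text{on }D\times D.\tag{2.2}$$

The matrix $R(s)$ is positive definite and Lipschitz on $D$.

By (2.2), $H(s)=-V_\theta(s,s)=V_s(s,s)$ is invertible, and we set $\Delta=H^{-1}RH^{-T}$.

**Assumption 2:** Let $n\ge n_0$, and let the same $\mathcal F_t$-measurable θ be used at times $t+1,\dots,t+n^2$. Let $\bar V$ be the average of the last $n^2-n$ values returned. Put $\sigma=s_{t+1}$ and $\omega=\max_{1\le i\le n^2}|s_{t+i}-\sigma|$. Then, for every $p\ge2$,

$$|E[\bar V|\mathcal F_t]-V(\theta,\sigma)|\le C\omega+C_pn^{-p},\qquad E[|\bar V|^p|\mathcal F_t]\le C_p,\tag{2.3}$$

$$n^2\operatorname{Cov}(\bar V|\mathcal F_t)\le R(\theta)+(C/n)\,\mathrm{Id}\quad\text{if }|\theta-\sigma|+\omega\le n^{-4}.\tag{2.4}$$

We denote by $\mathcal V$ the class of all fields satisfying these assumptions with given $V$, $R$ and constants.

Fix an integer $n$, and put

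$$m=n^2,\qquad\delta=n^{-10},\qquad\alpha=n^{-42}.$$

Cut time into blocks of length $m$. During block $k$, evaluate the field at a point $c_k$ and form the average $\bar V_k$ as above. Starting from any $c_1\in D$, run the monostep algorithm

$$c_{k+1}=\operatorname{proj}(c_k+\alpha v_k),\qquad v_k=\bar V_k+n^{-2}\eta_k.\tag{2.5}$$

Here proj is the projection on $D$ in the norm of Π. The $\eta_k$ are independent standard Gaussian vectors, which serve only to give the $v_k$ a density.

A *filter* is a sequence of measurable $D$-valued maps $f_k$. Its output is

$$\theta_t=f_k(v_1,\dots,v_{k-1})\quad\text{for }t\text{ in block }k.\tag{2.6}$$

Together, (2.5) and (2.6) form a nonlinear multistep algorithm with one evaluation per step. As in the averaging method of Polyak & Juditsky (1992), the field is evaluated at the monostep iterate and not at the final estimate.

**I.3 THE COMPETITORS.** An *experiment* produces observations $X_t$ with positive conditional densities $p_t(x|X_{<t};s_t)$, relative to reference kernels that do not depend on $s$. A *causal estimator* is any sequence $B_t=B_t(X_{\le t})$, possibly randomized. Feedback, such as an adaptive choice of inputs or thresholds, can be included in $p_t$.

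**Assumption 3:** For some $r_0>0$, the densities are $C^{d+2}$ in the parameter within distance $r_0$ of $D$. Uniformly in $t$, in the past, and in $c\in D$,

$$E_c\Big[\max_{1\le|j|\le d+2}\ \sup_{|s-c|\le r_0}\Big|\frac{\partial_s^jp_t(X_t|X_{<t};s)}{p_t(X_t|X_{<t};c)}\Big|^2\ \Big|\ X_{<t}\Big]\le C.\tag{2.7}$$

Moreover, for every trajectory $s$, all $t,m$, and all $c\in D$,

$$E_s\Big[\sum_{i=t+1}^{t+m}\nabla\log p_i\,\nabla\log p_i^T\ \Big|\ X_{\le t}\Big]\le mJ(c)+C\big(1+m^2\max_{t<i\le t+m}|s_i-c|\big)\mathrm{Id}.\tag{2.8}$$

We then say that the experiment has *information at most $J$*. We call it *regular with information $J$* if, in addition, some field computed causally from its observations satisfies Assumptions 1 and 2 with $\Delta=J^{-1}$. This field is usually the score.

**I.4 BACK TO THE EXAMPLES.** Let $V_t(\theta)=h(\theta,s_t,\xi_t)$, with ξ stationary and $Eh(\theta,s,\xi_0)=V(\theta,s)$. Let $R(\theta)$ be the long run covariance of $h(\theta,\theta,\xi_t)$. Suppose that

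$$E|h(\theta,s,\xi_0)-h(\theta,\theta,\xi_0)|^2\le C|\theta-s|,$$

which allows discontinuous fields. Then Assumption 2 holds in each of two cases: $h$ is bounded and ξ is geometrically φ-mixing, or $h$ has bounded moments of all orders and ξ is finitely dependent.

Indeed, after a gap of $n$ steps the conditioning has an exponentially small effect, which gives (2.3). In the situation of (2.4), replacing each $s_{t+i}$ by θ changes $n\bar V$ by $O(1/n)$ in $L^2$. The covariance of $n\bar V$ then becomes $R(\theta)+O(1/n)$.

This covers (1.2) for a finite channel response and Gaussian noise. A mean field positively proportional to $\sin4(s-\theta)$ satisfies (2.2) on intervals of length less than π/4.

It also covers (1.3) and its sign version, for bounded, stationary, finitely dependent regressors with $E\varphi\varphi^T=\Sigma>0$ and an independent Gaussian white noise of variance $\sigma_\nu^2$. In this case the experiment $(\varphi_t,y_t)$ is regular with information $\Sigma/\sigma_\nu^2$.

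Finally, for constant $J$, the *white noise experiment* $X_t=s_t+J^{-1/2}g_t$ is regular, with field $X_t-\theta$.

### II MAIN THEOREMS.

**Theorem 1: universality of the criterion.** *Let Assumptions 1 and 2 hold, and consider an experiment with information at most $\Delta^{-1}$ on $D$. There are an absolute constant $a$, constants $C,n_1$, and for each $p$ a constant $C_p$, with the following property. For every $p$, every horizon $T$, every $n\ge n_1$ and every causal estimator $B$, there is a filter (2.6) such that*

$$\rho(\theta,s)\le\Big(1+\frac Cn\Big)\rho(B,s)+C_p\big(n^a\gamma(s)^2+n^{-p}\big)\tag{2.9}$$

*simultaneously for all trajectories $s\in D^T$ and all fields of $\mathcal V$.*

PROOF: see Appendix A.

**Comments:** Fix $0<\varepsilon<1$. Choose $n=\lceil\gamma^{-\varepsilon/(a+1)}\rceil$ and $p$ large. For all trajectories of speed at most γ, (2.9) becomes

$$\rho(\theta,s)\le\rho(B,s)+C_\varepsilon\,\gamma^{\varepsilon/(a+1)}\big(\rho(B,s)+\gamma^{2-\varepsilon}\big).\tag{2.10}$$

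The errors found in Benveniste (1984) have order γ or $\gamma^{2/3}$, far above $\gamma^{2-\varepsilon}$.

The algorithm (2.5) does not depend on $B$, and the filter uses no feature of the noise beyond the class $\mathcal V$. If $V$ is linear and $R$ constant, the field with additive Gaussian white noise is equivalent to the white noise experiment with $J=\Delta^{-1}$. In that case, no better guarantee can be drawn from $V$ and $R$ alone.

Say that an experiment $\mathcal E_1$ *tracks as well as* $\mathcal E_2$ if the following holds for every $\varepsilon>0$ and all sufficiently small γ. For each $T$ and each causal estimator $B_2$ of $\mathcal E_2$, some causal estimator $B_1$ of $\mathcal E_1$ satisfies

$$\rho(B_1,s)\le(1+\varepsilon)\rho(B_2,s)+\gamma^{2-\varepsilon}\quad\text{whenever }\gamma(s)\le\gamma.\tag{2.11}$$

This relation is transitive.

**Theorem 2: the criterion is complete.** *Let $\mathcal E_1,\mathcal E_2$ be regular, with informations $J_1,J_2$. Then $\mathcal E_1$ tracks as well as $\mathcal E_2$ if and only if $J_1(s)\ge J_2(s)$ for all $s\in D$.*

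PROOF: sufficiency is (2.10), applied to the efficient field of $\mathcal E_1$.

Suppose that the inequality fails. By continuity, there are a ball $D_0\subset D$ with centre $s_0$, constant positive definite matrices $J_1'\ge J_1$ and $J_2'\le J_2$ on $D_0$, and a unit vector $e$, such that $j_1=e^TJ_1'e$ is smaller than $j_2=e^TJ_2'e$. Assume that $\mathcal E_1$ tracks as well as $\mathcal E_2$. By sufficiency and transitivity, white noise with information $J_1'$ then tracks as well as white noise with information $J_2'$, on $D_0$.

Take $T=N^2$. Let $S_t=s_0+x_le$ on the $l$-th frame of length $N$, where the $x_l$ are independent centred Gaussians of variance $1/N$. The optimal mean risk is

$$\frac1N\sum_{i=1}^N\frac1{N+ij}\ \sim\ \frac{\log(1+j)}{jN},\qquad j=j_1\text{ or }j_2.$$

Outside an event of probability smaller than every power of $1/N$, all $|x_l|\le N^{-2/5}$. Then $S$ stays in $D_0$ and $\gamma(S)^2\le5N^{-9/5}$. The exceptional event contributes $o(1/N)$ once $B_1$ is projected on $D_0$.

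Averaging (2.11), and letting $N\to\infty$ and then $\varepsilon\to0$, gives $\log(1+j_1)/j_1\le\log(1+j_2)/j_2$. This is impossible, since the function is strictly decreasing. ∎

**Theorem 3: the limit of validity.** *Let $D=[-1,1]$ and $\kappa>0$. There is a field satisfying Assumptions 1 and 2 with $\Delta=1$, for which the following holds. For all small $h$ and arbitrarily large $T$, there is a random trajectory with $\gamma(S)^2\le5h^2$ on which every estimator based on the field has mean risk at least $h^2/2$. On the same trajectory, a causal estimator in white noise with $J=1$ has mean risk at most $\kappa h^2$.*

Thus, for errors of order $\gamma^2$, the criterion can be wrong by an arbitrary factor.

PROOF: choose $L\ge1$ with $\log(1+L)/L\le\kappa$. With independent standard Gaussian sequences $g,g'$, put

$$V_t(\theta)=s_t-\theta+g_t+\sqrt{8L}\,(g'_t-g'_{t-1}).$$

This noise is 1-dependent and $R=1$. Cut time into frames of even length $N\in[L/h^2,2L/h^2]$, and let $T$ be a multiple of $N$. Let $S_t=\pm h(-1)^t$, with an independent fair sign for each frame.

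In white noise, the best linear estimate of a sign from $i$ observations has error $1/(1+ih^2)$. The mean risk is therefore at most $h^2\log(1+L)/L$.

For the field, reveal all the signs but one. A change of that sign is absorbed by shifting the $g'_t$ of its frame, each by at most $2h/\sqrt{8L}$. The two laws thus have relative entropy at most 1/2, and total variation distance at most 1/2. The mean square error on a fair sign is at least one minus this distance. ∎

### III APPLICATIONS.

Let $\gamma\to0$. For each γ, choose any horizon, and either a law of the motion with $E\gamma(S)^2\le\gamma^2$, or a class of trajectories of speed at most γ. Let $r(\mathcal E)$ be the optimal mean risk, or the minimax risk, of causal estimators in $\mathcal E$.

**Corollary:** *Suppose that $r(\mathcal E)\ge\gamma^{2-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$.*

*(i) If $\mathcal E$ has information at most $\Delta^{-1}$, then under Assumptions 1 and 2 some filter (2.6) has risk at most $(1+O(\gamma^{\varepsilon/(a+1)}))\,r(\mathcal E)$.*

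*(ii) If $\mathcal E$ and $\mathcal E'$ are regular with the same information, then $r(\mathcal E')/r(\mathcal E)\to1$.*

PROOF: take the mean or the supremum of (2.9), with $n$ and $p$ as in (2.10). For (ii), do so in both directions. ∎

The motion in the corollary need not be stationary, Markov or Gaussian, and it need not have a scaling limit.

For a minimax example, let $s_t=f(t/T)$, with $f$ in a ball of $D$-valued Hölder functions of exponent $\beta>0$. Then $\gamma^2=O(T^{-\min(2\beta,1)})$, while the classical lower bound in white noise has order $T^{-2\beta/(2\beta+1)}$. All regular experiments with the same constant information thus have asymptotically equal causal minimax risks, constants included, even for $\beta\le1/2$. Since (2.9) holds for all trajectories at once, adaptation over several classes and oracle inequalities are transferred as well.

## PART 3: AN EXPLICIT MULTISTEP ALGORITHM.

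The filter of Theorem 1 comes from a separation argument. We now construct one when a law π of the motion is given.

We assume that Δ is constant, and use coordinates in which $\Delta=\mathrm{Id}$. The error is thus measured in the norm of $\Delta^{-1}$. This choice of norm is no restriction for the phase locked loop. For (1.3) it is the usual excess mean square error.

**Assumption 4:** In the situation of (2.4), the conditional law of $n(\bar V-E[\bar V|\mathcal F_t])$ is within quadratic Wasserstein distance $w_n$ of $N(0,R(\theta))$, where $w_n\to0$.

For the stationary fields of Part 2, I.4, this follows from the central limit theorem for mixing arrays and the convergence of the second moments.

### I HOW TO BUILD THE FILTER.

Let $\sigma_k(s)$ be the first value of $s$ in block $k$. Let $P_k$ be the Euclidean projection on the points of $D$ within $3\delta$ of $c_k$. Define the pseudo-observation and its predicted value by

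$$Y_k=c_k+H(c_k)^{-1}v_k,\qquad h_k(\sigma)=c_k+H(c_k)^{-1}V(c_k,P_k\sigma).\tag{3.1}$$

Let $\bar Y_k$ be the projection of $Y_k$ on the ball of radius $n$ about $c_k$. With $\pi_1=\pi$ and $\beta=1-n^{-1/2}$, put

$$\pi_{k+1}(ds)\propto\exp\Big(-\frac{\beta m}2|\bar Y_k-h_k(\sigma_k(s))|^2\Big)\pi_k(ds),\qquad\hat\theta_k=\int P_k\sigma_k(s)\,\pi_k(ds).\tag{3.2}$$

The estimate is $\theta_t=\hat\theta_k$ on block $k$. Up to the truncations, this is the nonlinear filter for Gaussian white noise, with a slightly inflated variance.

### II MAIN THEOREM.

**Theorem 4: optimality of the white noise design.** *Let Assumptions 1, 2 and 4 hold with $\Delta=\mathrm{Id}$, and consider an experiment with information at most Id. For all large $n$, every $p$, every $T$, every law π on $D^T$ and every causal estimator $B$, the filter (3.2) satisfies*

$$E\rho(\theta,S)\le\big(1+C(w_n+n^{-1/2})\big)E\rho(B,S)+C_p\big(n^aE\gamma(S)^2+n^{-p}\big).\tag{3.3}$$

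*The constants depend neither on $T$, nor on π, nor on $B$.*

PROOF: see Appendix B.

### III GUIDELINES FOR THE DESIGN.

*Step 1: selection of the field.* Choose the field with the smallest Δ. This needs no knowledge of the motion. If $\Delta^{-1}$ equals the Fisher information of the data, and the error is above $\gamma^{2-\varepsilon}$, no other use of the data does better at first order.

*Step 2: choice of the filter.* In the setting of this part, design the filter as if the true system were observed in Gaussian white noise of covariance Δ, and feed it as in (3.2). Any model of the motion may be used, and the law of the actual noise is not needed.

## CONCLUSION.

Under Assumptions 1 to 3, the quality criterion holds for arbitrary motions and against all causal estimators, down to errors of order $\gamma^{2-\varepsilon}$. It can fail at order $\gamma^2$.

These results concern time averaged errors on a compact domain of stability, so they say nothing about cycle slips. The exponent $a$ given by the proof is large, and the block lengths are not meant as practical values. Outside the setting of Part 3, the filter is only shown to exist.

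## APPENDIX A: PROOF OF THEOREM 1.

The algorithm is not less noisy than the experiment, which may also see higher order effects of the parameter. We supply these effects through fictitious side messages, and obtain an exact comparison. We then show that the messages carry too little information to change the time averaged error. The link between causal errors and information goes back to Duncan (1970); No & Weissman (2014) use it for minimax filtering.

Throughout, $n$ is large, and $C$ depends only on the data of the assumptions. There are $K=\lfloor T/m\rfloor$ complete blocks. For a possibly random trajectory $S$, with $S_{T+1}=S_T$, put

$$\sigma_k=\sigma_k(S),\qquad\omega_k=\sum_{t\in\text{block }k}|S_{t+1}-S_t|,\qquad Q=T\gamma(S)^2.$$

A quantity is *negligible* if, for every $p$, it is at most $C_p(n^aEQ+Tn^{-p})$, with $a$ independent of $p$. Multiplication by a fixed power of $n$ preserves this property. Since $\sum\omega_k^2\le mQ$, the sum $\sum E\omega_k^2$ is negligible. So is the error on any single block, and we ignore the incomplete one.

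### Step 1: localization.

**Lemma A.1:** *If the increments $v_k$ of (2.5) satisfy (2.3), then $\sum_kP(|c_k-\sigma_k|+\omega_k>\delta)$ is negligible.*

PROOF: fix the trajectory and put $N=n/\alpha$. Call $k$ quiet if $k>N$ and $\omega_{k-N}+\dots+\omega_k\le\delta^3$. At most $N+\delta^{-6}(N+1)^2mQ$ indices are not quiet.

For a quiet $k$, put $x_j=|c_j-\sigma_k|_\Pi^2$. The projection is nonexpansive, so (2.2) and (2.3) give, for $k-N\le j<k$,

$$x_{j+1}\le(1-\lambda\alpha)x_j+C\alpha\delta^3+\alpha\zeta_j+C\alpha^2|v_j|^2.$$

Here $\lambda>0$ is a constant, and the $\zeta_j$ are martingale differences with bounded moments of all orders. Iteration gives $x_k\le Ce^{-\lambda n}+C\delta^3+\Xi$. By the inequalities of Burkholder and Minkowski, $\|\Xi\|_p\le C_p\sqrt\alpha=C_p\delta^2/n$. Markov's inequality bounds the required probability by $C_pn^{-p}$. ∎

Define $Y_k$, $P_k$ and $h_k$ as in (3.1), which does not require a constant Δ. The sequences $Y$ and $v$ determine each other causally. Put $r_k(\sigma)=h_k(\sigma)-P_k\sigma$. Since $V_s(c,c)=H(c)$, the map $r_k$ is $C\delta$-Lipschitz on $\mathbb R^d$. It is known from $Y_{<k}$.

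### Step 2: what one block of the experiment can reveal.

Take centres $o_1,\dots,o_m\in D$. Consider the tube of pieces of trajectory $(s_1,\dots,s_m)\in D^m$ such that $u_i=s_i-o_i$ satisfies $|u_i|\le\delta$. Put $\Lambda=C_1m\,\mathrm{Id}$, with $C_1$ large. If all the centres equal $o$, we may instead take $\Lambda=m\Delta(o)^{-1}$.

**Lemma A.2:** *There is an $\ell^1$-valued map Ψ such that $\Phi(u)=(\Lambda^{1/2}u_1,\Psi(u))$ has the following properties.*

*(i) $\|\Phi(u)\|_1\le1/m$.*

*(ii) If $u'=(x,\dots,x)$ with $|x|\le\delta$, then $\|\Psi(u)-\Psi(u')\|_1\le C(|u_1-x|+m^2\max_i|u_i-u_1|)$.*

*(iii) Let $X$ be a block of $m$ observations, given any past. If $U$ takes finitely many values and determines a piece $S$ in the tube, then for every $f=f(U)$,*

$$\operatorname{Var}E[f|X]\le\|\operatorname{Cov}(f,\Phi)\|_2^2.\tag{A.1}$$

PROOF: let $p_s$ be the density of the block. By Jensen's inequality, $1/Ep_S\le E(1/p_S)$. Hence

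$$\operatorname{Var}E[f|X]=\int\frac{\operatorname{Cov}(f,p_S)^2}{Ep_S}\le\max_zE_z\big[\operatorname{Cov}(f,p_S/p_z)^2\big].\tag{A.2}$$

Here $z$ ranges over the values of $S$, the covariances are taken over $U$, and $E_z$ integrates the observations under $p_z$.

Fix $z$, and write $p_s/p_z=\prod_i(1+g_i(s_i))$. Let $\dot g_i=\nabla g_i(z_i)$ be the score, and put $\tilde g_i(s)=g_i(s)-\dot g_i^T(s-z_i)$. Let $\Omega_i^2$ be the quantity inside the expectation (2.7), at $c=z_i$. As functions of $w_i=u_i/\delta$ on the ball of radius 2,

$$\|g_i\|_{C^{d+2}}\le C\delta\,\Omega_i,\qquad\|\tilde g_i\|_{C^{d+2}}\le C\delta^2\Omega_i.$$

We expand these functions on a fixed system. Let $e_j$ run over the real trigonometric functions of period $2\pi$ and frequency $j\in\mathbb Z^d\setminus\{0\}$. Put

$$\psi(w)=c_0\big(|j|^{-d-2}(e_j(w)-e_j(0))\big)_j,$$

where $c_0$ makes ψ 1-Lipschitz into $\ell^1$. Multiply a $C^{d+2}$ function $g$ on the ball of radius 2 by a fixed cutoff, and expand it in a Fourier series. On the unit ball this gives $g(w)=g(0)+\langle y,\psi(w)\rangle$, and Parseval's identity gives $\|y\|_2\le C\|g\|_{C^{d+2}}$.

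Thus $g$ is a linear functional of $\kappa(w)=(1,\psi(w)/m)$, with $\ell^2$ norm at most $Cm\|g\|_{C^{d+2}}$. The constant function 1 has norm 1. Let $\kappa^\otimes(w)=\kappa(w_1)\otimes\dots\otimes\kappa(w_m)$. Since $\|\kappa\|_1\le1+1/m$, telescoping gives

$$\|\kappa^\otimes(w)-\kappa^\otimes(w')\|_1\le3\max_i|w_i-w_i'|.\tag{A.3}$$

Expanding the product, we obtain

$$\frac{p_s}{p_z}-1-\sum_i\dot g_i^T(s_i-z_i)=\sum_i\tilde g_i+\sum_{|\mathcal I|\ge2}\ \prod_{i\in\mathcal I}g_i=\langle y,\kappa^\otimes(w)\rangle,$$

where $y$ now depends on the observations. Successive conditioning gives $E_z\prod_{i\in\mathcal I}\Omega_i^2\le C^{|\mathcal I|}$. Since $\delta=m^{-5}$,

$$(E_z\|y\|_2^2)^{1/2}\le Cm^2\delta^2+\sum_{l\ge2}(Cm^2\delta)^l\le C\delta/m.$$

Put $x_i=\operatorname{Cov}(f,u_i)$. The covariance in (A.2) equals

$$\Big(\sum_i\dot g_i\Big)^Tx_1+\sum_i\dot g_i^T(x_i-x_1)+\langle y,\operatorname{Cov}(f,\kappa^\otimes)\rangle.$$

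By (2.7), the scores are martingale differences with bounded conditional variances. The first term thus has second moment at most $x_1^T(\Lambda+C\,\mathrm{Id})x_1$; for the second choice of Λ this is (2.8). The second term has second moment at most $C\sum|x_i-x_1|^2$. Using $(x+x')^2\le(1+1/m)x^2+(1+m)x'^2$ and $\Lambda\le Cm\,\mathrm{Id}$, we bound (A.2) by

$$x_1^T\Lambda x_1+C_2^2\Big(|x_1|^2+m\sum_i|x_i-x_1|^2+\delta^2\|\operatorname{Cov}(f,\kappa^\otimes)\|_2^2\Big).$$

This is (A.1), with

$$\Psi(u)=C_2\Big(u_1,\ \sqrt m\,(u_i-u_1)_{i\le m},\ \delta\big(\kappa^\otimes(u/\delta)-\kappa^\otimes(0)\big)\Big).$$

Properties (i) and (ii) follow from (A.3) and the value of δ. ∎

### Step 3: the side messages.

Until Step 7, let $U=(\text{field},S)$ have a finitely supported law on $\mathcal V\times D^T$. Put $\mu_k=E[Y_k|U,Y_{<k}]$. By (2.3) and Lemma A.1,

$$\mu_k=\sigma_k+r_k(\sigma_k)+b_k,\qquad\sum_kE|b_k|^2\text{ negligible}.\tag{A.4}$$

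The message of block $k$ is $\Gamma_k=(A_k,G_k,Z_k)$. All the Gaussian noises in its definition are fresh.

First, $G_k$ is $\sigma_k$ plus a standard Gaussian vector. Run the auxiliary recursion $\hat c_{k+1}=\operatorname{proj}(\hat c_k+\alpha(G_k-\hat c_k))$. Lemma A.1 applies to it, with mean field $s-\theta$.

Next, call block $k$ *localized* if $|\hat c_k-\sigma_k|+\omega_k\le\delta$. In this case $A_k$ says only so, all the centres are $\hat c_k$, and $\Lambda_k=m\Delta(\hat c_k)^{-1}$. Otherwise, $A_k$ lists $m$ centres from a fixed δ-net of $D$ with at most $C\delta^{-d}$ points, each within δ of the corresponding $S_t$, and $\Lambda_k=C_1m\,\mathrm{Id}$. Let $\Phi_k$ be the resulting vector of Lemma A.2.

Call block $k$ *good* if it is localized and $|c_k-\hat c_k|\le2\delta$. This event is determined by $(Y_{<k},G_{<k},A_k)$. By Lemma A.1, the expected number of blocks that are not good is negligible.

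On a good block, $|c_k-\sigma_k|+\omega_k\le3\delta$. Hence (2.3), (2.4) and the Lipschitz property of Δ give

$$\operatorname{Cov}(Y_k|U,Y_{<k})\le(1+C_3/n)\Lambda_k^{-1}.\tag{A.5}$$

Here, passing from $\mathcal F_t$ to the coarser conditioning adds only $O(\delta^2)$, and the dither adds $O(n^{-4})$.

Let $\tau^2=(1-2/n)/(1+C_3/n)$. Put $L_k=\tau\Lambda_k^{1/2}$ on good blocks, and $L_k=0$ otherwise. Identify $\mathbb R^d$ with the first $d$ coordinates of $\ell^2$, and define

$$Z_k=\Phi_k-L_k\mu_k+n^{-1/2}\times(\text{a standard Gaussian sequence}).\tag{A.6}$$

Let $E_k'$ and $E_k''$ denote conditional expectation given $Y_{<k}$ and given $(Y_{<k},\Gamma_{<k})$. Put

$$\theta_k'=E_k'\sigma_k,\quad\theta_k''=E_k''\sigma_k,\qquad e_k'=E|\sigma_k-\theta_k'|^2,\quad e_k''=E|\sigma_k-\theta_k''|^2.$$

### Step 4: with the messages, the algorithm dominates the experiment.

Fix $k<K$ and condition on $(A_j,G_j)_{j\le k}$. This fixes the tubes, and each $\Phi_j$ becomes a function of $U$. It does not change the law of $X$ or of $Y$ given $U$.

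Introduce channels $M_j$, independent given $U$. The output of $M_j$ is a sequence of signs $x$, with density $1+(1+1/m)\langle\Phi_j,x\rangle$ relative to fair coin tossing. We have $|\langle\Phi_j,x\rangle|\le1/m$, and the signs are orthonormal. The equality in (A.2) therefore shows, for every law of $U$, that

$$\|\operatorname{Cov}(f,\Phi_j)\|_2^2\le\operatorname{Var}E[f|M_j]\le(1+4/m)\|\operatorname{Cov}(f,\Phi_j)\|_2^2.\tag{A.7}$$

By (A.1), $M_j$ dominates block $j$ of the experiment, whatever its past.

Now fix $(Y_{<j},Z_{<j})$. Given $U$, the sequence $W=L_jY_j+Z_j$ has mean $\Phi_j$. By (A.5), its covariance is at most $(1-1/n)\,\mathrm{Id}$. Take any law of $U$, and put $y=\operatorname{Cov}(f,\Phi_j)$. The statistic $\langle y,W\rangle$ has covariance $\|y\|_2^2$ with $f$, and variance at most $(1-1/n+m^{-2})\|y\|_2^2$. By Cauchy-Schwarz,

$$\operatorname{Var}E[f|Y_j,Z_j]\ge\frac{\|y\|_2^2}{1-1/n+m^{-2}}\ge(1+4/m)\|y\|_2^2.$$

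Thus $(Y_j,Z_j)\succeq M_j$, whatever the past.

Apply Lemma 1 twice to the coordinates of $\sigma_{k+1}$: once to compare $(Y,Z)$ with $M$, and once to compare $M$ with $X$. For every $t$ in block $k$, this gives

$$e_{k+1}''\le E|B_t-\sigma_{k+1}|^2\le(1+1/n)E|B_t-S_t|^2+(1+n)E\omega_k^2.$$

Summing over $t$,

$$m\sum_ke_k''\le(1+1/n)\,T\,E\rho(B,S)+\text{negligible}.\tag{A.8}$$

### Step 5: the messages carry little information.

Put $i_k=I(U;\Gamma_k|Y_{<k},\Gamma_{<k})$. We claim that

$$\sum_ki_k\le Cn\sum_ke_k''+\text{negligible}.\tag{A.9}$$

Let $q_k$ be the probability that block $k$ is not localized. The binary entropy of $q_k$ is at most $nq_k+e^{-n}$. So the entropy of $A_k$ is at most $Cmnq_k+e^{-n}$, and its sum over $k$ is negligible.

Now condition also on $A_k$, and put $z_k=\Phi_k-L_k\mu_k$. By (1.4), the pair $(G_k,Z_k)$ contributes at most

$$\tfrac12e_k''+\tfrac n2E\|z_k-\hat z_k\|_2^2,$$

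for any $\hat z_k$ determined by the conditioning.

On a block that is not good, take $\hat z_k=0$. Since then $\|z_k\|_2\le1$, these blocks give a negligible sum.

On a good block, let $\hat\sigma$ be the projection of $\theta_k''$ on the ball of radius δ about $\hat c_k$. This ball contains $\sigma_k$, so $|\sigma_k-\hat\sigma|\le|\sigma_k-\theta_k''|$. Take

$$\hat z_k=\Phi(\hat\sigma-\hat c_k,\dots,\hat\sigma-\hat c_k)-L_k(\hat\sigma+r_k(\hat\sigma)).$$

By (A.4), the first $d$ coordinates of $z_k-\hat z_k$ are

$$\Lambda_k^{1/2}\big[(1-\tau)(\sigma_k-\hat\sigma)-\tau(r_k(\sigma_k)-r_k(\hat\sigma))-\tau b_k\big].$$

We have $\|\Lambda_k^{1/2}\|\le Cn$ and $1-\tau\le C/n$. Together with Lemma A.2 (ii), this gives

$$\|z_k-\hat z_k\|_2\le C\big(|\sigma_k-\theta_k''|+n|b_k|+m^2\omega_k\big),$$

and (A.9) follows.

### Step 6: removal of the messages.

Given $(U,Y_{<k})$, the variable $Y_k$ is independent of $\Gamma_{\le k}$. Hence

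$$I(U;Y_k|Y_{<k})=I(\Gamma_{\le k};Y_k|Y_{<k})+I(U;Y_k|Y_{<k},\Gamma_{\le k}).$$

All these terms are finite, since $U$ takes finitely many values. Sum over $k$. The left side gives $I(U;Y)$, and the last term gives $I(U;Y,\Gamma)-\sum i_k$. Since $I(U;Y,\Gamma)\ge I(U;Y)$,

$$\sum_kI(\Gamma_{<k};Y_k|Y_{<k})\le\sum_ki_k.\tag{A.10}$$

This is a form of the conservation of directed information (Massey & Massey (2005)).

Let $\mathcal B_k$ be the event $|c_k-\sigma_k|+\omega_k>\delta$. Assumption 2 gives

$$E[|Y_k-c_k|^2\,|\,U,Y_{<k}]\le C/m+C\,1_{\mathcal B_k}.$$

Apply (1.5) to the laws of $Y_k$ under $E_k''$ and $E_k'$, with $c=c_k$. Use the bound KL against the term $C/m$, and the bound 2 against the other term. We get

$$E|E_k''Y_k-E_k'Y_k|^2\le\frac CmI(\Gamma_{<k};Y_k|Y_{<k})+CP(\mathcal B_k).\tag{A.11}$$

The operator $E_k''-E_k'$ is an orthogonal projection of $L^2$, and it annihilates $r_k(\theta_k')$. By (A.4),

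$$\theta_k''-\theta_k'=(E_k''-E_k')\big[Y_k-(r_k(\sigma_k)-r_k(\theta_k'))-b_k\big].$$

It follows that

$$e_k'-e_k''=E|\theta_k''-\theta_k'|^2\le3E|E_k''Y_k-E_k'Y_k|^2+C\delta^2e_k'+3E|b_k|^2.$$

Combine this with (A.9), (A.10) and (A.11), and recall that $m=n^2$. We obtain

$$\sum_ke_k'\le(1+C/n)\sum_ke_k''+\text{negligible}.$$

The sequence $\theta_k'$ is a filter of the form (2.6). For $t$ in block $k$, $E|\theta_k'-S_t|^2\le(1+1/n)e_k'+(1+n)E\omega_k^2$. With (A.8), this proves (2.9) on average, under every finitely supported law of $U$.

### Step 7: from priors to individual trajectories.

We use the standard separation argument of decision theory. Because of the dither, $(v_1,\dots,v_K)$ has a Lebesgue density under every $u\in\mathcal V\times D^T$. The filters, taken modulo null sets, form a convex weak-* compact subset of a product of spaces $L^\infty$.

Let $F_u(f)$ be the left side of (2.9) minus its right side, for the filter $f$. We discard the $u$ for which the right side is infinite. The function $F_u$ is convex and weak-* lower semicontinuous, since $E|f_k-s_t|^2$ is the supremum of $E[2g^T(f_k-s_t)-|g|^2]$ over bounded $g$.

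Take $u_1,\dots,u_l$ and $\varepsilon>0$. Suppose that no filter has $F_{u_i}(f)<\varepsilon$ for all $i$. Then the convex set of vectors lying above some $(F_{u_i}(f))_i$ can be separated from the open orthant $\{x:x_i<\varepsilon\text{ for all }i\}$. This yields a law on the $u_i$ under which every filter has $EF_U(f)\ge\varepsilon$, contrary to Step 6.

The closed sets $\{F_u\le\varepsilon\}$ therefore have the finite intersection property. Any filter in their intersection, over all $u$ and ε, satisfies (2.9). ∎

## APPENDIX B: PROOF OF THEOREM 4.

We keep the conventions of Appendix A, with $S$ of law π, and put $w=w_n+n^{-1/2}$. The use of (1.6) below is the usual one for exponential weights (Catoni (2004)). Let $E_k$ denote conditional expectation given $S$ and everything that precedes block $k$.

### Step 1: coupling with a Gaussian noise.

Let $\chi_k$ be the indicator of $|c_k-\sigma_k|+\omega_k\le\delta$. Put

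$$\xi_k=n(\bar Y_k-h_k(\sigma_k)),\qquad\bar\xi_k=E_k\xi_k.$$

Then $|\xi_k|\le2n^2$. By (2.3), $E_k|Y_k-\bar Y_k|^2\le C_pn^{-p}$. So, when $\chi_k=1$,

$$|\bar\xi_k|\le Cn\omega_k+C_pn^{-p},\qquad E_k\xi_k\xi_k^T\le(1+C/n)\,\mathrm{Id}.\tag{B.1}$$

In particular $\sum E\chi_k|\bar\xi_k|^2$ is negligible.

By Assumption 4 and an independent randomization, we can construct $g_k$, standard Gaussian under $E_k$, with $E_k|\xi_k-g_k|^2\le Cw^2$ when $\chi_k=1$. The $g_k$ are then independent of each other and of $S$. Put

$$Y_k^\circ=\sigma_k+g_k/n,\qquad e^\circ=m\sum_kE|\sigma_k-E[\sigma_k|Y^\circ_{<k}]|^2.$$

Appendix A uses the field only through (2.3), (2.4) and the existence of a density for the increments. It therefore applies to the recursion driven by $Y_k^\circ-c_k^\circ$, with $V=s-\theta$ and $R=\mathrm{Id}$. Integrating its conclusion against π, and replacing $S_t$ by $\sigma_k$ as before, we get

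$$e^\circ\le(1+C/n)\,T\,E\rho(B,S)+\text{negligible}.\tag{B.2}$$

### Step 2: the error is bounded by a free energy.

For a trajectory $s$, put

$$x_k(s)=n\big(h_k(\sigma_k(s))-h_k(\sigma_k)\big),\qquad\ell_k=x_k^T\xi_k-|x_k|^2/2.$$

Then $|x_k|\le Cn^{-9}$, and $\pi_{k+1}\propto e^{\beta\ell_k}\pi_k$. Define

$$F=-\log\int e^{\beta\sum\ell_k}d\pi=\sum_kF_k,\qquad F_k=-\log\int e^{\beta\ell_k}d\pi_k.$$

Write $\bar x=\int x_kd\pi_k$, $\tilde x=x_k-\bar x$ and $z=\beta\tilde x^T(\xi_k-\bar x-\tilde x/2)$. Then

$$F_k=\beta|\bar x|^2/2-\beta\bar x^T\xi_k-\log\int e^zd\pi_k.$$

Since $|z|\le Cn^{-7}$, the logarithm is at most $\int\big(z+(1+1/n)z^2/2\big)d\pi_k$. We have $\int z\,d\pi_k=-\frac\beta2\int|\tilde x|^2d\pi_k$. When $\chi_k=1$, (B.1) gives $E_kz^2\le\beta^2(1+C/n)|\tilde x|^2$. With our choice of β, it follows that

$$E_kF_k\ge\Big(\frac\beta2-\frac1n\Big)|\bar x|^2+\frac1{4\sqrt n}\int|\tilde x|^2d\pi_k-n|\bar\xi_k|^2.$$

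When $\chi_k=1$ we also have $|n(P_k\sigma_k(s)-\sigma_k)-x_k|\le C\delta|x_k|$, whence

$$m|\hat\theta_k-\sigma_k|^2\le(1+C\delta)|\bar x|^2+C\delta\int|\tilde x|^2d\pi_k.$$

When $\chi_k=0$, we use $|F_k|\le1$ and Lemma A.1. Altogether,

$$(1-Cw)\,m\sum_kE|\hat\theta_k-\sigma_k|^2\le2EF+\text{negligible}.\tag{B.3}$$

### Step 3: bound on the free energy.

Let $\pi^\circ$ be the law of $S$ given the whole sequence $Y^\circ$. Draw $S'$ from $\pi^\circ$, independently of everything else given $Y^\circ$. Put

$$x_k^\circ(s)=n(\sigma_k(s)-\sigma_k),\qquad\ell_k^\circ=x_k^{\circ T}g_k-|x_k^\circ|^2/2.$$

The pairs $(S',Y^\circ)$ and $(S,Y^\circ)$ have the same law, and $\ell_k^\circ(s)=\frac m2(|Y_k^\circ-\sigma_k|^2-|Y_k^\circ-\sigma_k(s)|^2)$. With the chain rule and (1.4), this gives

$$E\ell_k^\circ(S')=0,\qquad\sum_kE|x_k^\circ(S')|^2\le2e^\circ,\qquad E\,\mathrm{KL}(\pi^\circ\|\pi)=I(S;Y^\circ)\le e^\circ/2.\tag{B.4}$$

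By (1.6),

$$EF\le e^\circ/2+\beta\sum_kE(\ell_k^\circ-\ell_k)(S').\tag{B.5}$$

Let $\chi_k'(s)$ be $\chi_k$ times the indicator of $|\sigma_k(s)-\sigma_k|\le2\delta$. The iterate $c_k^\circ$ is a function of $Y^\circ$, so it localizes $S'$ as well as it localizes $S$. Lemma A.1 then shows that $\sum P(\chi_k'(S')=0)$ is negligible. Since $|\ell_k^\circ-\ell_k|\le Cn^2+Cn(|g_k|-n)_+$, these events contribute a negligible amount to (B.5).

When $\chi_k'=1$, we have $|x_k-x_k^\circ|\le C\delta|x_k^\circ|$. Hence

$$\chi_k'(\ell_k^\circ-\ell_k)\le\zeta_k+\frac Cn|x_k^\circ|^2+n\chi_k|\bar\xi_k|^2,\qquad\zeta_k=\chi_k'\big(x_k^{\circ T}g_k-x_k^T(\xi_k-\bar\xi_k)\big).$$

For fixed $s$, $E_k\zeta_k=0$ and $E_k\zeta_k^2\le Cw^2|x_k^\circ|^2$. Moreover $|\zeta_k|/w\le C\sqrt n\,|x_k^\circ|(n^2+|g_k|)$, and $\zeta_k$ vanishes unless $|x_k^\circ|\le2n^{-9}$. The inequality $e^z\le1+z+z^2/2+|z|^3e^{|z|}$ thus yields

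$$E_ke^{\zeta_k/w}\le e^{C|x_k^\circ|^2}.$$

Consequently, $\int\exp\sum_k(\zeta_k/w-C|x_k^\circ|^2)\,d\pi$ has mean at most 1. A second use of (1.6), with Jensen's inequality and (B.4), gives $\sum E\zeta_k(S')\le Cw\,e^\circ$. Therefore

$$2EF\le(1+Cw)\,e^\circ+\text{negligible}.$$

Combine this with (B.2) and (B.3), and replace $\sigma_k$ by $S_t$ as in Step 6 of Appendix A. This proves (3.3). ∎
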